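# Counted In Uniform: Attention Layers Vs. Branching Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention and virtual nodes are known to be incomparable in the uniform setting, where one network must serve graphs of all sizes. We ask what a network gains from having both, and what each attention layer contributes. We measure this by the connected patterns whose homomorphism counts the network can approximate. With virtual nodes and a class token, $r$ softmax attention layers count a pattern if and only if it is a tree that can be rooted so that every root-to-leaf path has at most $r$ branching vertices. The width, the real weights, the number of heads, and the number of message-passing and virtual-node layers are unrestricted. Attention depth therefore forms a strict hierarchy on natural targets, without any complexity assumption. We also prove that both auxiliary devices are needed. Without the token, or without virtual nodes, any number of attention layers counts only paths.

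## 1 Introduction

Graph Transformers such as GPS (Rampášek et al., 2022) extend message-passing GNNs (MPGNNs) with global self-attention. A virtual node (VN) is a cheaper extension, which aggregates over the graph and broadcasts the result. Rosenbluth et al. (2024) compared the two in the uniform setting and proved that neither subsumes the other. Virtual nodes compute $|V|^2$ and GPS cannot, while GPS computes a certain rational function of two vertex counts that virtual nodes cannot.

This invites using both mechanisms in one network. Attention is then the expensive component, with cost quadratic in the number of vertices. So we ask: *if message passing and virtual nodes are free, what does each attention layer buy?*

We answer the question for the number $\hom(F,G)$ of homomorphisms from a connected pattern $F$ to the input graph $G$. Homomorphism counts are a standard measure of expressivity, and $|V|^2$ is itself one, for the pattern of two isolated vertices. Non-uniformly these counts cannot tell our models apart, since each model counts exactly the trees. Uniformly they distinguish every attention depth.

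Call a vertex of a rooted tree a *fork* if it has at least two children. The *fork radius* $\rho(T)$ is the least $r$ such that $T$ can be rooted with at most $r$ forks on every root-to-leaf path. A *class token* is one extra, isolated, recognizable vertex. We prove:

1. With virtual nodes and a class token, the number of attention layers needed to count a tree $T$ is exactly $\rho(T)$.
2. If virtual nodes, the token, or attention is missing, only paths can be counted.

For example, $\sum_v\deg(v)^3=\hom(K_{1,3},G)$ is beyond every combination of GPS layers and virtual nodes. After adding a token, one attention layer suffices. The function $\sum_{uv\in E}\deg(u)^2\deg(v)^2$ then takes exactly two.

Section 2 defines the models. Section 3 states the results and their main arguments, and the appendices contain the complete proofs.

### 1.1 Related Work

The closest work is that of Rosenbluth et al. (2024). We use their layers and their notion of expressivity. We also follow their method of reducing a network, on a parameterized family of graphs, to finitely many formulas. Related uniform lower bounds concern aggregation functions (Rosenbluth et al., 2023) and targeted messages (Grohe & Rosenbluth, 2024). Cai et al. (2023) simulate attention by virtual nodes non-uniformly, and Ahvonen et al. (2025) characterize GPS classifiers by modal logics. Barceló et al. (2025) relate activation-free message passing to walk counts, which anticipates the role of paths at attention depth zero.

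Tree homomorphism counts characterize color refinement (Dvořák, 2010; Dell et al., 2018). Zhang et al. (2024) and Lanzinger & Barceló (2024) determine which counts are functions of the colors computed by a GNN or a Weisfeiler–Leman test. They do not require a fixed network to evaluate those functions. Sälzer et al. (2025; 2026) decide polynomial constraints on counts by gating and averaging. We use their device to produce small numbers.

For sequence transformers, depth lower bounds are known under a conjecture on parallel computation (Sanford et al., 2024), and for causally masked models of bounded precision (Chen et al., 2024; Yang et al., 2025). Ours allows unmasked attention and exact real arithmetic. It uses the fact that GPS attention does not read the edges, so it says nothing about sequence models.

Several tools are borrowed. Obtaining polynomials from finite differences of a smooth function is classical (Pinkus, 1999). Perturbing a matrix outside the span of the queried vectors is the resisting-oracle idea of Nemirovsky & Yudin (1983); see Sun et al. (2019) for matrix-vector queries. O-minimality is an established tool for neural networks (e.g., Kratsios et al., 2026). Kojelis & Lutz (2026) use Schanuel's conjecture to show that certain GNNs match color refinement. We use its proved functional version (Ax, 1971) for a lower bound.

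## 2 Preliminaries

Graphs are finite, simple and nonempty, and every vertex has the initial feature $1$. We write $[K]=\{1,\dots,K\}$. An MLP has ReLU activations and real weights. An aggregation AGG is the coordinatewise sum, mean or maximum, with value $0$ on the empty multiset. Each layer chooses its own aggregation.

**Message Passing.** A message-passing layer updates the vertex states by $z_v\mapsto U(z_v,\mathrm{AGG}\{\!\{z_u:uv\in E\}\!\})$ for an MLP $U$. Skip connections can be absorbed into $U$.

**Virtual Node.** A VN layer computes $z_v\mapsto z_v+U(\mathrm{AGG}\{\!\{z_u:u\in V\}\!\})$.

**GPS Layer.** An attention head has linear query, key and value maps. At $v$ it outputs
$$\frac{\sum_u e^{\langle W_Qz_v,W_Kz_u\rangle}\,W_Vz_u}{\sum_u e^{\langle W_Qz_v,W_Kz_u\rangle}}.$$
A GPS layer adds to its input a linear image of the outputs of any number of heads and the output of a message-passing layer. It then applies an MLP. As in the uniform results of Rosenbluth et al. (2024), there are no normalization layers.

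**Hybrid Network.** A hybrid network consists of an initial MLP, any sequence of layers of these three kinds, and a real-valued readout $U(\mathrm{AGG}\{\!\{z_u:u\in V\}\!\})$. Its *attention depth* is its number of GPS layers. MPGNNs, MPGNN+VNs and GPS networks are special cases.

**Class Token.** A network *with a token* is run on $G$ together with one additional isolated vertex of feature $0$, in the manner of Devlin et al. (2019). This vertex takes part in attention and in global aggregation. The target is still evaluated on $G$.

**Counting.** The *error* of a network $N$ for $F$ is $\sup_G|N(G)-\hom(F,G)|$. A class of networks *counts* $F$ if it contains networks of arbitrarily small error for $F$.

**Fork Radius.** The *level* of a rooted tree is the largest number of forks on a root-to-leaf path. Thus $\rho(T)$ is the least level of a rooting of $T$, and $\rho(T)=0$ exactly for paths. Deleting an edge of $T$ leaves two *sides*, which we root at the ends of that edge. Throughout, $k=|V(T)|$.

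## 3 Uniform Counting With Attention And Virtual Nodes

**Prelude.** Our lower bounds use the following *host graphs*. Let $w=(x,p)$ consist of numbers $x_i>0$ and $p_{ij}=p_{ji}\in(\frac12,1)$ for $i,j\in[K]$. For rational $w$, choose a positive integer $q$ making every $qp_{ij}$ an even integer, and any $n>0$ making every $nx_i/q$ an integer. The graph $G(w,n)$ has disjoint *classes* $V_i=\mathbb Z_q\times[nx_i/q]$. A vertex of $V_i$ is adjacent to a vertex of $V_j$ when their first coordinates differ by one of $\pm1,\dots,\pm qp_{ij}/2$.

Each vertex of $V_i$ has $np_{ij}x_j$ neighbors in $V_j$. Hence the host is connected, and for every tree $T$,
$$\hom(T,G(w,n))=n^k\,t_T(w),\qquad t_T(w)=\sum_{\varphi:V(T)\to[K]}\ \prod_{v\in V(T)}x_{\varphi(v)}\prod_{uv\in E(T)}p_{\varphi(u)\varphi(v)}.$$

All vertices of a class have the same state in every layer. Put $d_i=\sum_jp_{ij}x_j$ and $s=\sum_jx_j$. If a coordinate has value $y_j$ on $V_j$, its neighborhood sum, mean and maximum on $V_i$ are
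$$n\sum_jp_{ij}x_jy_j,\qquad \frac1{d_i}\sum_jp_{ij}x_jy_j,\qquad \max_jy_j.$$
Attention and global aggregation see class $j$ with multiplicity $nx_j$ and the token with multiplicity $1$. They do not involve $p$. These formulas define an output $N(w,n)$ also for real $w$ and real $n>0$.

### 3.1 $r$ Attention Layers Count Trees Of Fork Radius $r$

Counting a tree requires a vertexwise product at each fork. First, we show that attending to the token supplies such products for small numbers. Let $\nu=|V(G)|+1$.

**Lemma 3.1.** *For each $m\ge2$ there are a polynomial $Q_m(t)=t+O(t^2)$ and $2^m$ attention heads with the following property. Suppose the states contain the indicator of the token and nonnegative coordinates $y_1,\dots,y_m$. For large $\nu$, a fixed linear combination of the heads equals, at every vertex,*
$$Q_m(1/\nu)\,y_1\cdots y_m\,\bigl(1+O(\nu(y_1+\dots+y_m))\bigr).$$

Virtual nodes shrink the numbers at the start and restore the scale at the end.

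**Theorem 3.2.** *Hybrid networks with a token and attention depth $\rho(T)$ count the tree $T$. If $T$ is a path, an MPGNN computes $\hom(T,\cdot)$ exactly, with or without a token.*

### 3.2 Attention Does Not Help Without A Token And A Virtual Node

Next, we show that no ingredient can be dropped. An *averaging program* on $K$ classes is a sequence of instructions. Each defines a register $z=(z_i)_{i\in[K]}$ from earlier registers $y$ in one of the following ways:

- **(I1)** $z_i=b_i+\sum_ya_{i,y}y_i$, with real constants $b_i,a_{i,y}$.
- **(I2)** $z_i=n\sum_jp_{ij}x_jy_j$, or $z_i=d_i^{-1}\sum_jp_{ij}x_jy_j$.
- **(I3)** $z_i=n\sum_jx_jy_j$, or $z_i=y_i/(1+ns)$.
- **(I4)** $z_i=\sum_{j\in S_i}c_{ij}x_jy_j\big/\sum_{j\in S_i}c_{ij}x_j$, with nonempty sets $S_i\subseteq[K]$ and constants $c_{ij}>0$.

We expand the entries as Laurent series in $1/n$, with coefficients rational in $w$. The program *yields* $T$ if $t_T$ is the coefficient of $n^k$ in every entry of its last register.

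**Lemma 3.3.** *Let $N$ be a hybrid network with no token or with no GPS layer, and with finite error for a tree $T$. There is an $L$ such that, for every $K$, some averaging program with at most $L$ instructions yields $T$.*

Without a token, the states on a host are essentially polynomials in $n$. The growing part of the attention scores selects the sets $S_i$. The constant part produces exponentials, which Ax's theorem lets us replace by constants because the target is a polynomial.

**Lemma 3.4.** *If $T$ is not a path and $K$ is large in terms of $L$, no averaging program with at most $L$ instructions yields $T$.*

A reduction by disjoint copies handles networks without virtual nodes, and we obtain the following.

**Theorem 3.5.** *Let $T$ be a tree that is not a path. A hybrid network with no token, or no VN layer, or no GPS layer has infinite error for $T$.*

### 3.3 $r$ Attention Layers Count No Other Trees

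Lastly, we prove that Theorem 3.2 is optimal for every tree.

**Theorem 3.6.** *A hybrid network with a token and attention depth $r<\rho(T)$ has infinite error for $T$, already on connected graphs.*

The case $r=0$ follows from Section 3.2. For $r\ge1$, the main argument is that a network accesses the matrix $P=(p_{ij})$ only by multiplying it with boundedly many vectors. Let $Y_j$ be, roughly, the span of the vectors available with $j$ attention layers. A small perturbation of $P$ that annihilates $Y_{r-1}$ leaves the output unchanged. We show by induction that the vector counting a rooted tree of level greater than $j$ stays away from $Y_j$, even as $n\to\infty$. If $\rho(T)>r$, some edge of $T$ has two sides of level at least $r$. These give a perturbation that changes the count and goes unnoticed by the network.

**Corollary 3.7.** *Let $F$ be connected.*

1. *Hybrid networks with a token and attention depth at most $r$ count $F$ if and only if $F$ is a tree with $\rho(F)\le r$.*
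2. *Hybrid networks without a token count $F$ if and only if $F$ is a path. The same holds for hybrid networks without VN layers.*

Attaching a leaf to each inner vertex of a path on $2r+3$ vertices gives a tree of fork radius $r+1$. This yields the hierarchy.

**Corollary 3.8.** *For every $r\ge0$, some tree on $4r+4$ vertices is counted at attention depth $r+1$, while every hybrid network of attention depth at most $r$ has infinite error for it.*

## 4 Conclusion

For counting connected patterns uniformly, an attention layer is worth exactly one level of branching, provided the network has virtual nodes and a class token. Heads, width and further message passing cannot replace it. Without either device, attention counts nothing that plain message passing does not.

These are results about expressivity, and the construction needs precision that grows with the graph. We have not treated positional encodings, normalization layers, or attention that reads edges. The exact depth for disconnected patterns also remains open.

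## A Additional Definitions And Tools

### A.1 Degrees

Consider an index set with at least two elements, one of which is called $*$. Give $x_*$ degree $-2$, each $p_{*j}$ degree $1$, and all other $x_i,p_{ij}$ degree $0$. The degree of a polynomial is the largest degree of its monomials, and degrees subtract in quotients. A vector of rational functions is *light* if its entry at $*$ has degree at most $1$ and its other entries have degree at most $0$.

**Lemma A.1.** *The light vectors form a real vector space containing the constant vectors. If $y$ is light, so are $(\sum_jp_{ij}x_jy_j)_i$ and $(y_i/d_i)_i$, and every $x_jy_j$ has degree at most $0$.*

*Proof.* The degree of $x_jy_j$ is at most $-1$ for $j=*$ and at most $0$ otherwise. So $p_{ij}x_jy_j$ has degree at most $0$ for $i\ne*$ and at most $1$ for $i=*$. Every $d_i$ has degree at least $0$. ∎

### A.2 Ax's Theorem

We use the following case of Ax (1971, Theorem 3). Let $f_1,\dots,f_m$ be real-analytic on a ball and $\mathbb Q$-linearly independent modulo constants. Then the field $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree over $\mathbb R$ at least $m$ plus the generic rank of the Jacobian of $(f_1,\dots,f_m)$.

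### A.3 Definability

*Definable* means first-order definable, with real parameters, in the real field with exponentiation. On hosts with a fixed number of classes, every quantity computed by a network is a definable function of $(w,n)$.

This structure is o-minimal (Wilkie, 1996). We use four standard consequences (van den Dries, 1998):

- Finitely many definable sets and functions admit a common $C^1$ cell decomposition.
- A definable family of nonempty sets has a definable choice function.
- A definable set with empty interior is nowhere dense.
- A definable real function of $n$ has a limit in $[-\infty,\infty]$ as $n\to\infty$.

A *box* is a set $U\times(n_0,\infty)$, where $U$ is a nonempty open ball.

**Lemma A.2.** *(a) Given a finite definable partition of a box and finitely many definable functions on it, some smaller box lies in one part and makes all the functions $C^1$.*

*(b) Suppose $g$ is definable on a box and $g(P,n)$ has a finite limit $g(P)$ for every $P\in U$. On some smaller box, both functions are $C^1$ and the derivatives of $g(\cdot,n)$ converge pointwise to those of $g(\cdot)$.*

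*Proof.* (a) Take a cell decomposition and an open cell of the induced decomposition of $U$. The top cell above it has the form $\{n>\beta(P)\}$ with $\beta$ continuous, and $\beta$ is bounded on a small ball.

(b) By (a) we may assume that both functions are $C^1$. Treating coordinates separately and subtracting, we may assume that $g$ is real-valued with limit $0$. Suppose a partial derivative has a nonzero limit throughout some ball. On a smaller ball this limit has constant sign and is bounded away from $0$. By (a), the same holds for the partial derivative itself on some box. The mean value theorem then contradicts $g(P,n)\to0$. So the set where the limit is nonzero is nowhere dense, and we shrink $U$ to avoid it. ∎

## B Counting With Attention, Proofs

**Proof of Lemma 3.1.** A head with query $y$, and with the token indicator as both key and value, outputs $\phi(y)=e^y/(e^y+\nu-1)$. Since $\phi'=\phi(1-\phi)$, we have $\phi^{(m)}=Q_m(\phi)$, where $Q_0(t)=t$ and $Q_{m+1}(t)=t(1-t)Q_m'(t)$. Thus $Q_m(t)=t+O(t^2)$, and $\phi^{(m+1)}$ is bounded independently of $\nu$.

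Use one head for each $S\subseteq[m]$. Then
$$\sum_{S\subseteq[m]}(-1)^{m-|S|}\phi\Bigl(\sum_{i\in S}y_i\Bigr)=\int_0^{y_1}\!\!\cdots\!\int_0^{y_m}\phi^{(m)}(\xi_1+\dots+\xi_m)\,d\xi.$$
The integrand is $Q_m(1/\nu)+O(\sum_i y_i)$, and $Q_m(1/\nu)\ge1/(2\nu)$ for large $\nu$. ∎

**Proof of Theorem 3.2.** Let $A$ be the adjacency matrix of $G$. For a path, the count is $\mathbf 1^\top A^{k-1}\mathbf 1$. It is obtained from the initial features by $k-1$ neighborhood sums and a sum readout.

Now let $T$ be another tree, rooted with level $\rho(T)$. We store intermediate results in fresh coordinates, and first assume that $\nu$ is large.

*Scaling.* Suppose all vertices hold a number $c$. A sum VN produces $\nu c$. If $c\in[0,1]$, taking the minimum of $c$ and the token indicator and then applying a mean VN produces $c/\nu$. So any $c\in[0,1]$ can be multiplied by any fixed Laurent polynomial in $\nu$ without attention. In particular, all vertices can obtain $\delta=\nu^{-2k-2}$.

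*Products.* Let $\sigma$ be the subtree at a vertex of $T$, and let $H_\sigma(v)$ count the homomorphisms $\sigma\to G$ that send the root to $v$. Then $H_\sigma=1$ at a leaf. Otherwise $H_\sigma$ is the vertexwise product of the vectors $AH_{\sigma'}$ over the child subtrees $\sigma'$.

Run this recursion with $\delta$ in place of $1$ and with Lemma 3.1 at the forks. If $\sigma$ has level $j$ and its root is a fork, its child subtrees have level below $j$. So all these products can be taken in the $j$th GPS layer.

By induction, the value computed at $v\in V(G)$ is $\lambda_\sigma H_\sigma(v)(1+O(\nu^{-k-1}))$, where $\lambda_\sigma\in(0,\delta]$ is a fixed polynomial in $1/\nu$. Indeed, the inputs to each product are nonnegative and $O(\delta\nu^k)$, so it adds a relative error of $O(\delta\nu^{k+1})$. The token is isolated, so its value for $\sigma=T$ is $0$.

*Rescaling.* A sum VN gives $\lambda_T\hom(T,G)(1+O(\nu^{-k-1}))\in[0,1]$. Truncating the expansion of $1/\lambda_T$ gives a Laurent polynomial $\Lambda$ with $\Lambda\lambda_T=1+O(\nu^{-k-1})$. Multiply by $\Lambda$. Since $\hom(T,G)\le\nu^k$, the result is $X=\hom(T,G)+O(1/\nu)$.

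*Small graphs.* Given $\varepsilon>0$, choose an integer $\nu_0$ such that this error is at most $\varepsilon$ for $\nu\ge\nu_0$. On the finitely many remaining graphs, the exact recursion involves finitely many products, which MLPs can interpolate. So the network also computes, without attention, a value $X'$ equal to $\hom(T,G)$ on these graphs. Let $C$ bound $|X'-X|$ on them, and put $B=C\cdot\mathrm{ReLU}(\nu_0-\nu)$. The output $X+\max(-B,\min(B,X'-X))$ has error at most $\varepsilon$ on all graphs. ∎

## C Missing Ingredients, Proofs

**Proof of Lemma 3.3.** Fix $K$. Call a function of $(w,n)$ *negligible* if, for each fixed $w$, it is $O(n^{-a})$ for every $a$.

*1) A program with variable weights.* We follow $N$ one scalar operation at a time, while shrinking a ball $U$ of parameters $w$. We build a program whose registers agree with the states up to negligible functions.

For now, (I4) may use weights $c_{ij}=e^{g_{ij}}$, where $g_{ij}$ is analytic on $U$ and rational in $w$ and the earlier weights. Without a token, every entry will be a polynomial in $n$ with analytic coefficients. With a token, it will be such a polynomial divided by a power of $1+ns$. The token's state is kept in additional registers whose entries are all equal.

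Affine maps, sums and means are compositions of the instructions and preserve negligible errors. Division by $1+ns$ is needed only for a global mean that includes the token.

For a ReLU, consider each entry of its argument. If the entry is identically zero, output zero. Otherwise shrink $U$ so that its leading coefficient in $n$ has no zero. The sign of the argument for large $n$ is then the same for all $w\in U$, and the ReLU becomes an instruction (I1).

Comparing differences in the same way shows that a maximum is attained, up to a negligible error, at a fixed class or at the token. It becomes (I4) with singleton sets, or (I1).

Attention occurs only when there is no token. The score of class $i$ for class $j$ is then a polynomial in $n$, up to a negligible error. Let $g_{ij}$ be its constant term. Shrink $U$ so that the eventual order of the nonconstant parts is fixed, and let $S_i$ consist of the $j$ whose nonconstant part is largest. Every other score falls behind at least linearly in $n$, while the values grow polynomially. So each output coordinate of the head agrees with (I4), for $c_{ij}=e^{g_{ij}}$, up to a negligible error.

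The number of instructions is bounded in terms of $N$ alone. For rational $w\in U$, each entry of the last register is within a constant of $n^kt_T(w)$ for arbitrarily large $n$. Its coefficient of $n^k$ therefore equals $t_T(w)$. By continuity this holds throughout $U$. Writing $c$ for the list of all weights, we obtain identities
$$A(w,c)=t_T(w)\,B(w,c)\quad\text{on }U.\tag{1}$$
Here $A/B$ is the formal expression for that coefficient, $A$ is a polynomial, and $B$ is a product of factors $s$, $d_i$ and $\sum_{j\in S_i}c_{ij}x_j$.

*2) Making the weights constant.* Modulo constants, the exponents $g_{ij}$ of all instructions generate a free abelian group of finite rank. Choose integer combinations $f_1,\dots,f_m$ of them that form a basis, and put $\theta_a=e^{f_a}$. Every weight is a positive constant times a Laurent monomial in $\theta$. Hence every $f_a$ lies in $\mathbb R(w,\theta)$.

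Let $w_1,\dots,w_q$ be the coordinates of $w$. Choose nonzero reals $\lambda_b$ such that the $f_a$ and the $\lambda_bw_b$ together are $\mathbb Q$-linearly independent modulo constants. At each choice only countably many values are excluded. These functions have Jacobian rank $q$. By Ax's theorem,
$$\mathbb R(w,\theta,e^{\lambda_1w_1},\dots,e^{\lambda_qw_q})$$
has transcendence degree at least $m+2q$, which is its number of generators. So $w$ and $\theta$ are algebraically independent.

Thus (1) is a formal identity in $w$ and $\theta$, and we may set every $\theta_a$ to $1$. The weights become positive constants, $B$ stays nonzero, and the resulting program yields $T$. ∎

**Proof of Lemma 3.4.** Suppose a program with at most $L$ instructions yields $T$.

*1) Choosing three classes.* If instruction $h$ has type (I4), write $S^h_i$ for its sets and put $\pi_h(i)=\min S_i^h$. Let $\omega$ range over the compositions of at most $L$ maps $\pi_h$, including the empty one. Color a pair $i<j$ by the truth values of $j\in S^h_{\omega(i)}$ and $i\in S^h_{\omega(j)}$, for all $h$ and $\omega$.

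The number of colors is bounded in terms of $L$. For large $K$, Ramsey's theorem gives a monochromatic triple $I=\{\alpha<*<\beta\}$. Comparing the pairs $\{\alpha,*\}$ and $\{*,\beta\}$ with $\{\alpha,\beta\}$ shows:
$$\text{if }v\in\{\alpha,\beta\}\text{ and }*\in S^h_{\omega(v)},\text{ then }S^h_{\omega(v)}\text{ contains }\alpha\text{ or }\beta.\tag{2}$$

*2) Removing the other classes.* The identity for $t_T$ is rational, so it holds for all positive $x$ and $p$. Set $p_{ij}=1$ unless $i,j\in I$. Set $x_j=\eta^j$ for $j\notin I$, and let $\eta\downarrow0$.

The coefficients of every instruction converge. In the limit, all sums, including those defining $s$, $d_i$ and $t_T$, range over $I$ only. The one exception is (I4) with $S^h_i\cap I=\emptyset$, which becomes $z_i=y_{\pi_h(i)}$.

*3) Bounding degrees.* Use the degrees of Section A.1 on $I$, applied to each coefficient of a series. Put $\epsilon_*=1$ and $\epsilon_\alpha=\epsilon_\beta=0$. We claim that the $h$th register has degree at most $\epsilon_v$ at $u$ whenever $v\in I$, $u=\omega(v)$ for some $\omega$ of length at most $L-h$, and $u\notin I\setminus\{v\}$.

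We use induction on $h$. The case of the empty $\omega$ says that earlier registers are light on $I$. Instruction (I1) is immediate. Instruction (I3) follows from Lemma A.1, since $s$ has degree $0$. Lemma A.1 also covers (I2) for $u=v$. For $u\notin I$, (I2) gives $\sum_{j\in I}x_jy_j$ times $n$ or $1/s$, which has degree at most $0$.

For (I4), let $S=S^h_u$. There are three cases.

- If $S$ contains $\alpha$ or $\beta$, the denominator has degree $0$ and the numerator has degree at most $0$.
- If $S\cap I=\{*\}$, then $v=*$ by (2). The value is $y_*$, of degree at most $1$.
- If $S\cap I=\emptyset$, the value is $y_{\pi_h(u)}$, to which the induction hypothesis applies.

This proves the claim. Reading the last register at $\alpha$ shows that $t_T$ has degree at most $0$.

However, $T$ has a vertex with at least three neighbors. Mapping it to $*$ and all other vertices to $\alpha$ gives a monomial of $t_T$ of degree at least $1$. It cannot cancel, since all terms of $t_T$ are positive. ∎

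**Proof of Theorem 3.5.** Lemmas 3.3 and 3.4 cover networks with no token or no GPS layer. Suppose $N$ has a token, no VN layer, and finite error for $T$.

Run $N$ on the disjoint union $mG$ of $m$ copies of $G$, and let $m\to\infty$. By induction over the layers, all states stay bounded, the attention weight of the token tends to $0$, and the state of a copy of $v$ tends to the state $z_v$ that $N$ computes on $G$ without a token.

Since $\hom(T,mG)=m\hom(T,G)$ is unbounded when $G$ has an edge, the readout must use a sum. Let $U_0$ be its MLP $U$ with all biases removed. Then $U_0$ is positively homogeneous and $U-U_0$ is bounded. Hence
$$\hom(T,G)=\lim_{m\to\infty} N(mG)/m=U_0\Bigl(\sum_vz_v\Bigr).$$
The right side is a network without a token, contradicting the first case. ∎

## D The Depth Lower Bound, Proofs

The case $r=0$ of Theorem 3.6 follows from Lemmas 3.3 and 3.4, whose proofs use only hosts. From now on $r\ge1$.

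We use hosts with all $x_i=1$. They are described by the symmetric matrix $P=(p_{ij})$, and we put $D=\mathrm{diag}(P\mathbf 1)$.

### D.1 Trees And Words Are Independent

Let $\mathcal T$ be the set of rooted trees with at most $k$ vertices, up to isomorphism. A *context* is such a tree with one marked vertex, again up to isomorphism. When identifying forks, the mark counts as an additional child. A tree or context is *forked* if it has a fork.

For a tree $\tau$, a context $C$ and $u\in\mathbb R^K$, define a vector $h_\tau$ and a matrix $M_C$ by
$$(h_\tau)_i=\sum_\varphi\prod_{vv'\in E(\tau)}p_{\varphi(v)\varphi(v')},\qquad (M_Cu)_i=\sum_\varphi u_{\varphi(\mathrm{mark})}\prod_{vv'\in E(C)}p_{\varphi(v)\varphi(v')}.$$
Here $\varphi$ ranges over the maps from the vertices to $[K]$ that send the root to $i$. If $C$ is not forked, $M_C$ is a power of $P$.

Given a partition of $[K]$ into $m$ possibly empty parts, let $\Gamma_1,\dots,\Gamma_m$ be their diagonal indicator matrices. For a fixed $\ell\ge k$, a *word* is a product of at most $\ell$ factors from $P,D^{-1},\Gamma_1,\dots,\Gamma_m$. The empty product is a word, and so is the transpose of a word.

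Given $u_0,\dots,u_R\in\mathbb R^K$, the *word vectors* are $W\mathbf 1$ and $Wu_q$ for all words $W$ and all $q$. The *forked vectors* are $h_\tau$ and $M_Cu_q$ for all forked $\tau$ and $C$ and all $q$.

**Lemma D.1.** *For all $k,\ell,m,R$ there is a $K$ with the following property. For every partition of $[K]$ into $m$ parts, there are $u_0,\dots,u_R$ and a dense open set of symmetric matrices $P$ for which the forked vectors are linearly independent modulo the span of the word vectors.*

*Proof.* An *input* is a nonnegative symmetric matrix with positive row sums, together with vectors $u_0,\dots,u_R$. On a direct sum of inputs, all our vectors are computed block by block.

*1) No identity holds.* First omit the factors $\Gamma_\gamma$. Suppose a fixed nontrivial combination of forked vectors equals a fixed combination of word vectors on all inputs of all sizes. Duplicating each index $i$ a total of $x_i$ times shows that the identity also holds with $(p_{ij}x_j)$ in place of $P$. It holds for all positive integers $x_i$, and therefore as an identity of rational functions in $x,p,u$.

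Take a forked vector with nonzero coefficient. Use the vertices of its tree or context as the index set, and let $*$ be a fork. Give each $(u_q)_*$ degree $1$ and the other entries of $u_q$ degree $0$. By Lemma A.1, all word vectors are light.

The root entry of the forked combination contains the monomial
$$\prod_{v\ne\mathrm{root}}x_v\prod_{e}p_e,$$
multiplied by $(u_q)_{\mathrm{mark}}$ in the case of a context. Only isomorphisms produce this monomial, so no other forked vector cancels it. Its degree is at least $2$ if $*$ is the root, and at least $1$ otherwise. So the forked combination is not light, a contradiction.

*2) One witness suffices.* The coefficient vectors of relations form a finite-dimensional space. So there are finitely many inputs such that a relation valid on them is valid on all inputs. Their direct sum is an input $X_0$, of some size $K_0$, on which the required independence holds. This remains true if $X_0$ is placed inside one part, since each $\Gamma_\gamma$ then acts on it as the identity or as zero.

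*3) Arbitrary partitions.* For $\kappa\in\mathbb N^m$, let $\mu(\kappa)$ be the largest rank of the word vectors over inputs with part sizes $\kappa$. This function is bounded. It is monotone, because we can add a $1\times1$ block to an input. By Dickson's lemma, each set $\{\mu\ge a\}$ has finitely many minimal elements. Hence there is a $\Theta$ such that $\mu(\kappa)$ depends only on the numbers $\min(\kappa_\gamma,\Theta)$.

Let $K=m(\Theta+K_0)$. In any partition, some part has at least $\Theta+K_0$ indices. Place $X_0$ on $K_0$ of them. On all the remaining indices, place an input whose word vectors have rank $\mu(\kappa)$.

On this direct sum, the word vectors and the $f$ forked vectors together have rank $\mu(\kappa)+f$. Keep its vectors $u_q$ and vary $P$. A nonzero minor of that order is a rational function of $P$, so it stays nonzero on a dense open set. Every minor of the word vectors of order $\mu(\kappa)+1$ vanishes on all inputs, and hence identically. The claim follows. ∎

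### D.2 What The Network Sees

Suppose $N$ has a token, attention depth $r$, and error at most $C_0$ for $T$ on hosts. Unfold $N$ into scalar registers, each holding a *class vector* in $\mathbb R^K$ and a token value. An *attention step* evaluates all heads of one GPS layer and stores the results in new registers. The $r$ attention steps cut the rest of the computation into *phases* $0,\dots,r$.

By Lemma A.2(a), there is a box of pairs $(P,n)$ on which:

- $|N(P,n)-n^kt_T(P)|\le C_0$. The opposite inequality cannot hold on a box, because every box contains the parameters of a host.
- Every ReLU, at every class and at the token, is always active or always inactive.
- Every maximum is always attained at the same class, or always at the token.

Partition the classes according to which ReLUs are active, and make each class selected by a maximum a part of its own. A neighborhood maximum is the same at all classes. So the number of parts is bounded by some $m$ depending only on $N$.

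Within a phase, class vectors are combined linearly, shifted by scalar multiples of $\mathbf 1$, or multiplied by $nP$, by $D^{-1}P$, or by a sum of matrices $\Gamma_\gamma$. The shifts and the new token values are affine in earlier token values and in numbers $\mathbf 1^\top\Gamma_\gamma y$, with coefficients depending only on $n$. Induction over the operations gives an $\ell\ge k$, independent of $K$, with the following property.

> **(★)** Let a list $Z$ contain $\mathbf 1$ and all class vectors at the start of a phase. Every class vector in that phase is a linear combination of the $Wz$, for words $W$ and $z\in Z$. Its coefficients, the token values, and in phase $r$ the output, are fixed functions of $n$, the token values at the start of the phase, and the numbers $\mathbf 1^\top Wz$.

Let $Z_0=(\mathbf 1)$ and
$$Y_j(P,n)=\mathrm{span}\{Wz: W\text{ a word},\ z\in Z_j\}.$$
Let $Z_{j+1}$ consist of these generators $Wz$ and all class vectors at the start of phase $j+1$. Then $\mathbf 1\in Y_0\subseteq\dots\subseteq Y_r$.

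The number $g$ of generators of $Y_r$ is independent of $K$. We may therefore put $R=2g+2|\mathcal T|$ and assume that $K$ was chosen by Lemma D.1. Shrink the box so that its ball $U$ lies in the dense open set of that lemma, all generators are $C^1$, and each $Y_j$ has constant dimension.

**Lemma D.2.** *Let $j<r$, let $(P,n)$ and $(P+E,n)$ lie in the box, and suppose $EY_j(P,n)=0$. Then $Z_{j+1}$ is the same at both points. If $j=r-1$, so is the output.*

*Proof.* Since $E\mathbf 1=0$, the matrix $D$ is unchanged. Suppose that $Z_i$ and the token values at the start of phase $i$ are unchanged, where $i\le j$. This holds for $i=0$. As $E$ annihilates $Y_i$, induction on the length of $W$ shows that every $Wz$ with $z\in Z_i$ is unchanged. By (★), all of phase $i$ is unchanged. Attention does not read $P$, so the assumption passes to $i+1$.

For the output, it suffices by (★) to consider the numbers $\mathbf 1^\top Wz=(W^\top\mathbf 1)^\top z$ with $z\in Z_r$. Both factors are unchanged, since $W^\top\mathbf 1$ is a generator of $Y_0$. ∎

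### D.3 Each Attention Step Adds One Level

Let $\Pi_j(P,n)$ be the orthogonal projection onto $Y_j(P,n)$. It is bounded and definable, so as $n\to\infty$ it converges to an orthogonal projection. Denote the image of the limit by $Y_j(P)$. Every $b\perp Y_j(P)$ is a limit of vectors $b_n\perp Y_j(P,n)$, namely $b_n=b-\Pi_j(P,n)b$.

Write $E(a,b)=ab^\top+ba^\top$, and write $df[E]$ for the derivative of $f$ with respect to $P$ in direction $E$.

**Lemma D.3.** *After shrinking $U$, the following holds for all $j<r$ and $P\in U$. If $\sum_{\tau\in\mathcal T}c_\tau h_\tau\in Y_j(P)$, then $c_\tau=0$ for every $\tau$ of level greater than $j$.*

Equivalently, every $\sigma\in\mathcal T$ of level greater than $j$ has a *dual vector* $b\perp Y_j(P)$, with $b^\top h_\sigma=1$ and $b^\top h_\tau=0$ for all other $\tau\in\mathcal T$.

*Proof.* For $j=0$ this follows from Lemma D.1, since $Y_0$ is spanned by the $W\mathbf 1$ and does not depend on $n$.

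Let $j\ge1$ and assume the claim for $j-1$. The set of $P$ at which it fails for $j$ is definable. If this set has empty interior, we shrink $U$ to avoid it. Suppose instead that it contains a ball.

By definable choice and Lemma A.2, on a smaller ball there are $C^1$ coefficients $c_\tau(P)$ witnessing the failure such that
$$h(P)=\sum_\tau c_\tau(P)h_\tau(P)\in Y_j(P)$$
and the derivatives of $y(P,n)=\Pi_j(P,n)h(P)$ converge to those of $h$. Fix $P$ in this ball, and a tree $\tau_0$ of level greater than $j$ with $c_{\tau_0}(P)\ne0$.

Take a root-to-leaf path of $\tau_0$ with the most forks, and cut its edge just below the first fork. The lower piece $\sigma$ has level at least $j$. The upper piece, marked at that fork, is a forked context. By induction, $\sigma$ has a dual vector $b\perp Y_{j-1}(P)$. Choose $b_n\perp Y_{j-1}(P,n)$ with $b_n\to b$, and define $K\times K$ matrices by
$$Ja=dh[E(a,b)],\qquad J_na=dy(\cdot,n)[E(a,b_n)].$$
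Then $J_n\to J$. We determine both matrices up to small rank.

*The matrix $J$.* An edge $e$ cuts a tree $\tau$ into a lower tree $\sigma_e$ and an upper context $C_e$, marked at the upper end of $e$. The product rule gives
$$dh_\tau[E]=\sum_eM_{C_e}E\,h_{\sigma_e}.$$
Suppose $a$ is orthogonal to all the $h_\tau$. Then $E(a,b)h_{\sigma_e}$ equals $a$ if $\sigma_e=\sigma$, and $0$ otherwise. Put
$$M=\sum_\tau c_\tau(P)\sum_{e\in E(\tau):\,\sigma_e=\sigma}M_{C_e}.$$
For such $a$, the vector $(J-M)a$ comes only from the derivatives of the $c_\tau$, so it lies in the span of the $h_\tau$. Hence $\mathrm{rank}(J-M)\le2|\mathcal T|$.

A context together with $\sigma$ determines $\tau$. So the forked context cut from $\tau_0$ has a nonzero coefficient in $M$. Contexts that are not forked give words. By Lemma D.1,
$$Mu_0,\dots,Mu_R\ \text{ are linearly independent modulo the word vectors.}\tag{3}$$

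*The matrix $J_n$.* Near $P$, write $y(\cdot,n)$ as a combination of generators $Wz$ of $Y_j$ with $C^1$ coefficients. This is possible because $Y_j$ has constant dimension.

Suppose $a\perp Y_j(P,n)$. Then $E(a,b_n)$ annihilates $Y_{j-1}(P,n)$. By Lemma D.2, every $z\in Z_j$ has derivative zero in this direction, and so does $D$. The derivative of $Wz$ is therefore a sum over the factorizations $W=W'PW''$ of the terms
$$W'E(a,b_n)W''z=(b_n^\top W''z)\,W'a,$$
where we used $W''z\in Y_j(P,n)$. The derivatives of the coefficients contribute a vector in $Y_j(P,n)$.

So there is a linear combination $L_n$ of words such that $J_n-L_n$ maps $Y_j(P,n)^\perp$ into $Y_j(P,n)$. Hence $\mathrm{rank}(J_n-L_n)\le2g$.

*The contradiction.* The matrices $M_n=M+J_n-J$ converge to $M$ and satisfy $\mathrm{rank}(M_n-L_n)\le R$. So some nontrivial combination of the $R+1$ vectors $(M_n-L_n)u_q$ vanishes. Thus $M_nu_0,\dots,M_nu_R$ are dependent modulo the word vectors. The word vectors do not depend on $n$, so this dependence passes to the limit, contradicting (3). ∎

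### D.4 Completing The Proofs

**Proof of Theorem 3.6.** Let $\rho(T)>r\ge1$, and suppose $N$ is as in Section D.2.

Some edge of $T$ has two sides $\sigma,\sigma'$ of level at least $r$. Otherwise, orient every edge away from a side of level at most $r-1$. The oriented tree has a sink, and rooting $T$ there gives level at most $r$.

Fix $P\in U$. By Lemma D.3, $\sigma$ and $\sigma'$ have dual vectors $a,b\perp Y_{r-1}(P)$. Choose $a_n,b_n\perp Y_{r-1}(P,n)$ converging to them. For every sufficiently small $\eta$ and all large $n$, Lemma D.2 gives $N(P+\eta E(a_n,b_n),n)=N(P,n)$. Therefore
$$|t_T(P+\eta E(a_n,b_n))-t_T(P)|\le2C_0n^{-k}.$$
Letting $n\to\infty$ shows that $t_T(P+\eta E(a,b))$ is constant for small $\eta$.

On the other hand, writing $\sigma_e,\sigma'_e$ for the sides of an edge $e$,
$$dt_T[E(a,b)]=\sum_{e\in E(T)}\Bigl((a^\top h_{\sigma_e})(b^\top h_{\sigma'_e})+(b^\top h_{\sigma_e})(a^\top h_{\sigma'_e})\Bigr).$$
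Every factor is $0$ or $1$, and the chosen edge contributes at least $1$. This is a contradiction. ∎

**Proof of Corollary 3.7.** For trees, combine Theorems 3.2, 3.5 and 3.6. If $F$ has a cycle, there are graphs $G,H$ that color refinement does not distinguish and that satisfy $\hom(F,G)\ne\hom(F,H)$ (Dvořák, 2010; Neuen, 2024). By induction over the layers, vertices of the same stable color in $G$ and $H$ have the same state in any hybrid network, and so do the two tokens. The outputs therefore agree, and the error is at least $1/2$. ∎

**Proof of Corollary 3.8.** The tree described before the corollary has $4r+4$ vertices. Of these, $2r+1$ have degree three and lie along a path. They are forks under every rooting, and from any root some root-to-leaf path meets at least $r+1$ of them. Rooting at the middle one gives level $r+1$. So the fork radius is $r+1$, and Theorems 3.2, 3.5 and 3.6 apply. ∎
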